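\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cn}{\mathcal{N}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\g}{\mathbf{g}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\inner}[1]{\langle #1\rangle}

\title{A short proof that one gradient step memorizes Gaussians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Daniely's theorem that an orthogonally initialized depth two network of width $q$ memorizes $dq/\log^4(d)$ randomly labeled Gaussians in $\reals^d$ after one gradient step. The proof rests on a single scalar martingale inequality, and needs no nets, no matrix norms and no Gaussian concentration for Lipschitz functions. It also determines the margin asymptotically, and shows that a smaller step memorizes $\Omega(dq/\log(d))$ examples.
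\end{abstract}

\section{Introduction}

A network $h$ \emph{memorizes} the examples $(\x_1,y_1),\ldots,(\x_m,y_m)\in\reals^d\times\{\pm1\}$ if all the margins $y_ih(\x_i)$ are positive. Can gradient descent find such a network when it has only $\tilde O(m)$ parameters to work with? Positive answers were given by \citet{ge} for the quadratic activation, and by \citet{daniely19} for a non-standard initialization. \citet{daniely20} then showed that for Gaussian inputs with random labels, one step from orthogonal initialization is enough. Networks of comparable size were obtained by \citet{bubeck} through explicit constructions, and by \citet{montanari} and \citet{bombari} through the smallest eigenvalue of the neural tangent kernel. These works concern other training procedures, and the only proof of the one step theorem that we know of is the original one.

In this paper we give a simpler proof of that theorem. The same argument yields a sharper statement.

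\paragraph{Main Result.}
The setting is that of \cite{daniely20}. The inputs $\x_i\sim\cn(0,I_d)$ and the uniform labels $y_i\in\{\pm1\}$ are all independent. The network is
\[
h_W(\x)=\frac{1}{\sqrt q}\sum_{j=1}^q a_j\sigma(\inner{\bw_j,\x}),
\]
where the rows $\bw_1,\ldots,\bw_q$ of the initial matrix $W$ are orthonormal (so $q\le d$), and the $a_j$ are fixed signs with $\sum_j a_j=O(\sqrt q)$. The activation $\sigma$ is a fixed Lipschitz function that has a bounded second derivative outside a finite set of \emph{breakpoints}. At a breakpoint we set $\sigma'=0$. Writing $Z$ for a standard Gaussian, we require
\[
\E\,\sigma'(Z)=0\qquad\text{and}\qquad \kappa:=\E\,\sigma'(Z)^2>0 .
\]
The second condition only excludes constant activations, and is implicit in \cite{daniely20}. Let $W^+$ be the result of one gradient step of size $\eta$ on the loss $\frac1m\sum_{i}(\ln(d)-y_ih_W(\x_i))_+$. Throughout, $d$ is large, and implied constants depend only on $\sigma$ and on the constant in $\sum_ja_j=O(\sqrt q)$.

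\begin{theorem}[\citet{daniely20}]\label{thm:daniely}
Let $\eta=\frac{m\ln(d)}{d}$. If $m\le\frac{dq}{\log^4(d)}$ and $q\ge\log^4(d)$, then w.p.\ $1-o(1)$ all the margins $y_ih_{W^+}(\x_i)$ are $\Omega(\ln(d))$.
\end{theorem}

We prove it in the following form.

\begin{theorem}\label{thm:main}
Let $\eta=\frac{m\alpha}{d}$ with $\alpha\ge\sqrt{\ln(d)}$, and suppose that $\epsilon:=\alpha\sqrt{\frac{m+d}{dq}}\le1$. Then w.p.\ $1-O(1/d)$, for all $i\in[m]$,
\[
y_ih_{W^+}(\x_i)=\kappa\alpha+O\left(\epsilon\alpha+\sqrt{\ln(d)}\right).
\]
\end{theorem}

Theorem \ref{thm:daniely} is the case $\alpha=\ln(d)$: its hypotheses give $\epsilon=O(1/\ln(d))$, so every margin is $\kappa\ln(d)+O(\sqrt{\ln(d)})$. One may also take $\alpha$ to be a large constant times $\sqrt{\ln(d)}$. Then every margin is at least $\kappa\alpha/2$ as soon as $m\le c\,dq/\ln(d)$ and $q\ge\ln(d)/c$, for a small constant $c>0$.

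To estimate the margin of an example, we separate its own contribution to the gradient from that of the other examples. This is done in \cite{daniely20} as well, and is classical in the study of associative memories \cite{mceliece}. The proof in \cite{daniely20} then fixes the other examples and applies Gaussian concentration to the remaining one. For this it has to control the updated weight matrix: it bounds the spectral norm with a net, and shows that each row norm concentrates to within $O(1/\sqrt d)$. It then expands all neurons on a high probability event, and sketches a separate argument for breakpoints.

We condition in the opposite order. Once the example is fixed, each of the others has little influence on its margin, so we can average them out (lemma \ref{lem:average}). Their average effect is just to convolve the activation with a small noise (lemma \ref{lem:convolve}). What is left is a sum of $q$ independent terms (lemma \ref{lem:sum}). No norm of the updated matrix or of its rows is needed, and breakpoints appear only inside one scalar expectation.

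\paragraph{Open Questions.}
We do not prove that $dq/\log(d)$ is the most that one step can achieve. We also leave aside the extensions proposed in \cite{daniely20}, such as SGD, the ReLU activation and non-Gaussian inputs. The condition $\E\,\sigma'(Z)=0$, which rules out the ReLU, is used only in lemma \ref{lem:average}.

\section{Proof of theorem \ref{thm:main}}

We write $L=\ln(d)$, and say that an event holds \emph{w.h.p.} if it fails with probability $O(d^{-3})$.

\subsection{A Tail Inequality}

Recall the norms $\|X\|_{\Psi_p}=\inf\{t>0:\E\, e^{|X/t|^p}\le2\}$, $p=1,2$. We use three of their textbook properties, in which $c,C>0$ are universal constants.

\begin{fact}[{\cite[chapter 2]{vershynin}}]\label{fact}
\leavevmode
\begin{enumerate}
\item $\|XY\|_{\Psi_1}\le\|X\|_{\Psi_2}\|Y\|_{\Psi_2}$, whether or not $X$ and $Y$ are independent.
\item $\|Z\|_{\Psi_2}\le C$. If $\bs$ has independent centered coordinates in $[-B,B]$, then $\|\inner{\bv,\bs}\|_{\Psi_2}\le CB\|\bv\|$ for every fixed vector $\bv$.
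\item If $\|X\|_{\Psi_1}\le K$, then $\E\, e^{\lambda(X-\E X)}\le e^{C\lambda^2K^2}$ for $|\lambda|\le c/K$.
\end{enumerate}
\end{fact}

Our only other tool is a sub-exponential form of the bounded differences inequality \cite{mcdiarmid}. It is a special case of a result of \citet{maurer}. We include the usual martingale proof.

\begin{lemma}\label{lem:tail}
Let $f$ be an integrable function of independent variables $X_1,\ldots,X_n$. Suppose that whenever all the variables but one are fixed, $f$ is within $\Psi_1$-distance $K$ of a constant. Then w.h.p.\ $f=\E f+O\big(K\sqrt{(n+L)L}\big)$.

In particular, if $n\ge L$ and the $X_k$ are real with $\|X_k\|_{\Psi_1}=O(1)$, then w.h.p.\ $\frac{1}{\sqrt n}\sum_kX_k$ is within $O(\sqrt L)$ of its mean.
\end{lemma}
\begin{proof}
Let $\E_k$ denote integration over $X_k$ alone. Then $f-\E f=\sum_kD_k$, where $D_k=\E[f-\E_kf\mid X_{\le k}]$. For $|\lambda|\le c/K$, Jensen's inequality and fact \ref{fact} give
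\[
\E\big[e^{\lambda D_k}\mid X_{<k}\big]\le\E\big[\E_ke^{\lambda(f-\E_kf)}\mid X_{<k}\big]\le e^{C\lambda^2K^2},
\]
and hence $\E\, e^{\lambda(f-\E f)}\le e^{Cn\lambda^2K^2}$. For $\lambda=\pm\frac cK\sqrt{\frac{L}{n+L}}$ this is at most $e^{Cc^2L}$. By Markov's inequality, $|f-\E f|\le(Cc^2+3)L/|\lambda|$ w.p.\ at least $1-2d^{-3}$.
\end{proof}

\subsection{Proof}

Put $\tau=\frac{\alpha}{d\sqrt q}$ and $t=\tau d=\frac{\alpha}{\sqrt q}$. The hypotheses of the theorem give
\[
\tau^2md+t^2=\epsilon^2\le1,\qquad L\le\alpha^2\le q\le d,\qquad m\le d^2 .
\]
Call $\x\in\reals^d$ \emph{typical} if $\|\x\|^2=d+O(\sqrt{dL})$, with the constant supplied by the next lemma.

\begin{lemma}\label{lem:init}
For each $i$, w.h.p.\ $\x_i$ is typical and $h_W(\x_i)=O(\sqrt L)$.
\end{lemma}
\begin{proof}
Both $\x_i$ and $W\x_i$ have independent standard Gaussian coordinates. So the second part of lemma \ref{lem:tail} applies to $\|\x_i\|^2/\sqrt d$ and to $h_W(\x_i)$. Their means are $\sqrt d$ and $\frac{1}{\sqrt q}\sum_ja_j\E\,\sigma(Z)=O(1)$.
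\end{proof}

Hence, w.p.\ $1-O(1/d)$ all the initial margins are less than $L$. In that case $W^+$ equals the matrix $V$ whose $j$'th row is
\[
\bw_j+\tau a_j\sum_{k=1}^m y_k\sigma'(\inner{\bw_j,\x_k})\,\x_k .
\]
By symmetry and a union bound over the $m\le d^2$ examples, the theorem reduces to the following statement.

\begin{lemma}\label{lem:main}
W.h.p.\ $M:=y_mh_V(\x_m)$ equals $\kappa\alpha+O(\epsilon\alpha+\sqrt L)$.
\end{lemma}

Write $(\x,y)=(\x_m,y_m)$, $z_j=\inner{\bw_j,\x}$ and $b_j=ya_j$. Separating the term $k=m$, we get
\[
M=\frac1{\sqrt q}\sum_{j=1}^qb_j\sigma\big(u_j+\inner{\g_j,\x}\big),
\]
where
\[
u_j=z_j+\tau\|\x\|^2b_j\sigma'(z_j),\qquad
\g_j=\tau a_j\sum_{k<m}y_k\sigma'(\inner{\bw_j,\x_k})\,\x_k .
\]
Let $\E'$ denote expectation over the first $m-1$ examples. In the next two lemmas $(\x,y)$ is fixed, and therefore so are the $u_j$ and the $b_j$.

\begin{lemma}\label{lem:average}
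Fix $y$ and a typical $\x$. Then w.h.p.\ $M=\E'M+O(\epsilon\alpha+\sqrt L)$.
\end{lemma}
\begin{proof}
As in Lindeberg's proof of the central limit theorem \cite{lindeberg}, we smooth and then expand in one summand at a time. Let $\delta=\sqrt{L/q}$ and $\tilde\sigma(u)=\frac1\delta\int_u^{u+\delta}\sigma$. Then $\tilde\sigma=\sigma+O(\delta)$, and $\tilde\sigma'(u)=\frac{\sigma(u+\delta)-\sigma(u)}{\delta}$ is bounded by $O(1)$ and is $O(1/\delta)$-Lipschitz. Define
\[
F(\bv)=\frac1{\sqrt q}\sum_{j=1}^qb_j\tilde\sigma(u_j+a_jv_j),\qquad
\gamma_k=\tau y_k\inner{\x_k,\x},\qquad \bs_k=\sigma'(W\x_k)\in\reals^q .
\]
The variable $f=F\left(\sum_{k<m}\gamma_k\bs_k\right)$ always differs from $M$ by $O(\sqrt q\,\delta)=O(\sqrt L)$, so it suffices to prove the lemma for $f$.

Fix all the examples but the $k$'th. Then, for a fixed vector $\bv$,
\[
f=F(\bv+\gamma_k\bs_k)=F(\bv)+\gamma_k\inner{\nabla F(\bv),\bs_k}+O\left(\frac{\sqrt q}{\delta}\,\gamma_k^2\right).
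\]
The coordinates of $\bs_k$ are independent and bounded, and they are centered because $\E\,\sigma'(Z)=0$. Since $\|\nabla F(\bv)\|=O(1)$, the inner product has $\Psi_2$-norm $O(1)$. The centered Gaussian $\gamma_k$ has $\Psi_2$-norm $O(\tau\|\x\|)=O(\alpha/\sqrt{dq})$. By the first item of fact \ref{fact},
\[
\|f-F(\bv)\|_{\Psi_1}=O\left(\frac{\alpha}{\sqrt{dq}}+\frac{\alpha^2}{d\sqrt L}\right)=O\left(\frac{\alpha^2}{\sqrt{dqL}}\right),
\]
where we used $\alpha\ge\sqrt L$ and $q\le d$. Lemma \ref{lem:tail} now shows that w.h.p.\
$f-\E'f=O\big(\alpha^2\sqrt{(m+L)/(dq)}\big)=O(\epsilon\alpha)$.
\end{proof}

Next we show that all neurons see nearly the same noise distribution. Let $Z_k,Z_k'$ be fresh independent standard Gaussians, and define
\[
\xi=\tau\sqrt d\sum_{k<m}\sigma'(Z_k)Z'_k,\qquad
\bar\sigma(u)=\E\,\sigma(u+\xi),\qquad
T=\frac1{\sqrt q}\sum_{j=1}^qb_j\bar\sigma\big(z_j+tb_j\sigma'(z_j)\big).
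\]
Note that $\E\,\xi^2\le\kappa\tau^2md=O(\epsilon^2)$, that $\bar\sigma$ is $O(1)$-Lipschitz, and that $T$ depends only on $(\x,y)$.

\begin{lemma}\label{lem:convolve}
Fix $y$ and a typical $\x$. Then $\E'M=T+O(\sqrt L)$.
\end{lemma}
\begin{proof}
Fix $j$. Let $\x'$ be a vector of length $\sqrt d$ that is orthogonal to $\bw_j$ and points in the direction of $\x-z_j\bw_j$ (any direction orthogonal to $\bw_j$ will do if this is zero). The variables $\inner{\bw_j,\x_k}$ and $a_jy_k\inner{\x',\x_k}/\sqrt d$, for $k<m$, are independent standard Gaussians. So $\inner{\g_j,\x'}$ has exactly the law of $\xi$. By the triangle inequality,
\[
\|\x-\x'\|\le2|z_j|+\big|\|\x\|-\sqrt d\big|=O\big(|z_j|+\sqrt L\big).
\]
Since the random labels cancel the cross terms,
\[
\E'\inner{\g_j,\x-\x'}^2=O\big(\tau^2m\|\x-\x'\|^2\big)=O\big(\|\x-\x'\|^2/d\big).
\]
Also, $u_j$ differs from $z_j+tb_j\sigma'(z_j)$ by $O(\tau\sqrt{dL})=O(\sqrt{L/d})$. As $\sigma$ is Lipschitz, these estimates give
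\[
\E'\sigma\big(u_j+\inner{\g_j,\x}\big)=\bar\sigma\big(z_j+tb_j\sigma'(z_j)\big)+O\left(\frac{|z_j|+\sqrt L}{\sqrt d}\right).
\]
Multiply by $b_j/\sqrt q$ and sum over $j$. The total error is $O(\sqrt L)$, because $q\le d$ and $\frac1{\sqrt q}\sum_j|z_j|\le\|W\x\|\le\|\x\|=O(\sqrt d)$.
\end{proof}

From here on $(\x,y)$ is random again, and is not conditioned to be typical.

\begin{lemma}\label{lem:sum}
W.h.p.\ $T=\kappa\alpha+O(\epsilon\alpha+\sqrt L)$.
\end{lemma}
\begin{proof}
Condition on $y$. The $z_j$ are independent standard Gaussians, and the $j$'th term of the sum defining $T$ is $O(1+|z_j|)$. By lemma \ref{lem:tail}, w.h.p.\ $T=\E T+O(\sqrt L)$.

To compute $\E T$, take $Z$ independent of $\xi$, and let $\rho=|\xi|+t\|\sigma'\|_\infty$, so that $\E\rho=O(\epsilon)$. If no breakpoint lies within distance $\rho$ of $Z$, the mean value theorem gives
\[
b_j\sigma\big(Z+\xi+tb_j\sigma'(Z)\big)=b_j\sigma(Z+\xi)+t\big(\sigma'(Z)^2+O(\rho)\big).
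\]
Otherwise the same holds with $O(1)$ in place of $O(\rho)$, as $\sigma$ is Lipschitz. The latter case has probability $O(\E\rho)$, because $Z$ has bounded density and is independent of $\rho$. Taking expectations and summing over $j$, we obtain
\[
\E T=\frac{\sum_jb_j}{\sqrt q}\,\E\,\sigma(Z+\xi)+t\sqrt q\,\big(\kappa+O(\epsilon)\big)=O(1)+\kappa\alpha+O(\epsilon\alpha).\qedhere
\]
\end{proof}

\begin{proof}[Proof of lemma \ref{lem:main}]
By lemma \ref{lem:init}, w.h.p.\ $\x$ is typical. The first $m-1$ examples are independent of $(\x,y)$, so lemmas \ref{lem:average} and \ref{lem:convolve} show that w.h.p.\ $M=T+O(\epsilon\alpha+\sqrt L)$. A union bound with lemma \ref{lem:sum} proves the lemma, and with it theorems \ref{thm:main} and \ref{thm:daniely}.
\end{proof}

\end{document}
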